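# POSTERIOR CONVERGENCE RATES IN RANDOM DESIGN REGRESSION WITHOUT AN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

We study posteriors computed from the normal likelihood when the regression errors are fixed numbers and only the design is random. Suppose that the design density on the $d$-dimensional cube has known positive upper and lower bounds. We give one sieve prior whose posterior converges in $L_2$, to the regression function plus the average error, at the rate $(v^2/n)^{s/(2s+d)}+n^{-s/d}$ for every Hölder smoothness $s>0$. Here $v^2$ is the sample variance of the errors. The errors need only have a bounded average and satisfy $v\le n^a$ for some $a<1/2$, and the prior does not depend on $n$, $s$ or $v$. In the sup norm, the usual rate is out of reach for every prior. For a uniform design and nearly centered errors with mean square at most one and largest absolute value $n^{1/q}$, where $2\le q<2+d/s$, the best rate over all priors is $n^{-(1-1/q)s/(s+d)}$.

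**1. Introduction.** Convergence rates for posterior distributions are usually derived from tests and Kullback–Leibler neighborhoods, as in Ghosal, Ghosh and van der Vaart (2000). In regression, both tools refer to the law of the errors. For independent normal errors with known variance, Huang (2004) showed that a mixture of uniform distributions on sets of splines with bounded derivatives adapts to integer smoothness with no logarithmic loss. Gao and Zhou (2016) obtained exact rates over a continuum of smoothness levels, also for normal errors. Kleijn and van der Vaart (2006) allowed the normal likelihood to be wrong, for i.i.d. errors with exponential moments. In nonlinear inverse problems, Seizilles and Siebel (2026) treated misspecified variances, and Jambhale (2026) treated dependent errors under conditions on their covariance matrix.

More is known outside the Bayesian setting. Yang (2001) found that, under a random design, the minimax rate is the worse of the usual rate and a term determined by the dependence of the errors alone. Least squares and model selection under moment conditions were studied by Baraud (2002), Han and Wellner (2019) and Kuchibhotla and Patra (2022). DeVore, Nowak, Parhi, Petrova and Siegel (2025) determined how the minimax rate improves as the noise level tends to zero. Their estimator uses a grid design, independent sub-Gaussian errors, and knowledge of the smoothness and the noise level. Krieg and Sonnleitner (2020) obtained the exact rate for noiseless data at random points.

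Our question comes from the proof of Lemma 10 in Huang (2004). The chaining argument there is carried out conditionally on the errors. Normality is used only for the first link, and the other links rely on the randomness of the design. This suggests asking *whether the error distribution can be dispensed with altogether*.

The answer depends on the metric. In $L_2$ it is yes, for a design density with known bounds, once Huang's prior is modified. The same posterior then handles dependent errors, errors with only two moments, and errors that are very small or zero, and it adapts to their size. In the sup norm it is no, whatever the prior: a single large error determines the best possible rate.

The setup is as follows. Let $\Omega=[0,1)^d$. We observe $Z=(X_i,Y_i)_{i\le n}$, where
$$Y_i=f_o(X_i)+\xi_i ,$$
the $X_i$ are i.i.d. in $\Omega$, $f_o$ is bounded and measurable, and $\xi=(\xi_1,\ldots,\xi_n)$ is a fixed vector. Probabilities refer to the $X_i$. Random errors that are independent of the design are covered by conditioning. Put
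$$\bar\xi=\frac1n\sum_i\xi_i,\qquad v^2=\frac1n\sum_i(\xi_i-\bar\xi)^2 .$$
Since a constant can be moved from $\xi$ to $f_o$ without changing the data, the function that can be estimated is $f_o+\bar\xi$.

The working likelihood is
$$\ell(f,\sigma)=\sigma^{-n}\exp\Big(-\frac{nR(f)}{2\sigma^2}\Big),\qquad R(f)=\frac1n\sum_i(Y_i-f(X_i))^2 .$$
For a prior $\tilde\pi$ on pairs $(f,\sigma)$, the posterior probability of a set $\mathcal B$ of functions is
$$\tilde\pi(\mathcal B\mid Z)=\frac{U_n}{V_n},\qquad U_n=\int_{f\in\mathcal B}\ell\,d\tilde\pi,\qquad V_n=\int\ell\,d\tilde\pi. \tag{1}$$

We write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm and $\|\cdot\|_\infty$ for the supremum over $\Omega$. Also,
$$\|g\|_n^2=\frac1n\sum_i g(X_i)^2,\qquad \langle\xi,g\rangle_n=\frac1n\sum_i\xi_ig(X_i).$$
For $f$ in the Sobolev space $W^r_\infty$, let $|f|_r$ be the largest essential supremum of $|D^\beta f|$ over $0\le|\beta|\le r$. The Hölder ball of smoothness $s>0$ and radius $H$ is denoted by $\mathcal H^s(H)$. For integer $s$ it is $\{f:|f|_s\le H\}$.

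Section 2 contains the $L_2$ theorem and its application to Hölder classes. Section 3 contains the sup norm theorem and an example with i.i.d. errors. All proofs are collected in Section 4.

## 2. Convergence in $L_2$.

2.1. *Theorem.* We begin with the condition on the design.

ASSUMPTION 1. *The law $\mu$ of $X_i$ has a density with values in $[1/b,b]$, where $b\ge1$ is known.*

Let $J$ be the set of triples $j=(k,r,L)$, where $k\in\{1,2,4,\ldots\}$, and $r\ge d$ and $L\ge1$ are integers. Let $S_{k,r}$ be the space of tensor product splines of degree $r$ in each variable, with simple knots at the multiples of $1/k$. Define
$$\mathcal F_j=\{f\in S_{k,r}:|f|_r\le L\},\qquad \tau_j=Lk^{-r},$$
and let $\pi_j$ be the normalized Lebesgue measure on $\mathcal F_j$. Under $\tilde\pi_j$, the function $f$ has law $\pi_j$, and $\sigma$ is independent of $f$ with density $\tau_j\sigma^{-2}$ on $[\tau_j,\infty)$. The prior is
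$$\tilde\pi=\sum_{j\in J}a_j\tilde\pi_j,\qquad a_j=\alpha L^{-2}\exp(-D_rk^d), \tag{2}$$
where $\alpha$ normalizes the weights and the constants $D_r\ge r^2$ are supplied by Theorem 1.

Note:

1. For $d=1$, the sets $\mathcal F_j$ are those in Lemma 5 of Huang (2004), with dyadic knots and without the known bound on $\|f\|_\infty$. We have made the penalty on $L$ lighter and added a prior on $\sigma$. Theorem 1 is not claimed for the original prior.
2. The constraint $\sigma\ge\tau_j$ prevents a model from reporting a noise level below its own resolution. It is akin to the nugget used in computer experiments; see Gramacy and Lee (2012). It gives $\ell\le k^{rn}$ on model $j$, so $V_n$ is always finite.

The next two assumptions describe one model that approximates the target well.

ASSUMPTION 2. *There exist $j_*=(k_*,r_*,L_*)\in J$, $f_*\in S_{k_*,r_*}$ with $|f_*|_{r_*}\le L_*/2$, and $\varepsilon>0$ such that, with $m_*=k_*^d$,*
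$$\max\Big(\|f_o+\bar\xi-f_*\|_\infty,\ \tau_{j_*},\ v\sqrt{m_*/n}\Big)\le\varepsilon .$$

ASSUMPTION 3. *The quantities in Assumption 2 satisfy $\log n\le m_*\le n$ and $\varepsilon\le1$.*

THEOREM 1. *There exist constants $D_r\ge r^2$, depending only on $(r,d,b)$, and a sequence $\delta_n\to0$, depending only on $(d,b)$, with the following property. If Assumptions 1–3 hold, then the prior (2) satisfies*
$$\tilde\pi\big(\|f-f_o-\bar\xi\|_2>K\varepsilon\mid Z\big)\le e^{-m_*}$$
*with probability at least $1-\delta_n$. The constant $K$ depends only on $(r_*,d,b)$.*

Theorem 1 is proved in Section 4.1.

2.2. *Example: Hölder classes.* Let
$$\varepsilon_n(v)=\Big(\frac{v^2}{n}\Big)^{s/(2s+d)}+n^{-s/d}.$$

LEMMA 1. *Suppose that Assumption 1 holds, and let $\tilde\pi$ be the prior in Theorem 1. Let $s>0$, $H>0$ and $a<1/2$. There is a constant $K$, depending only on $(s,H,d,b)$, such that*
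$$\sup\ E\,\tilde\pi\big(\|f-f_o-\bar\xi\|_2>K\varepsilon_n(v)\mid Z\big)\to0 .$$
*The supremum is over all $f_o\in\mathcal H^s(H)$ and all $\xi\in R^n$ with $|\bar\xi|\le H$ and $v\le n^a$.*

Lemma 1 is proved in Section 4.2. In the following notes, random errors are assumed to be independent of the design.

Note:

1. For i.i.d. errors with mean zero and finite variance, $v$ converges and $\bar\xi=O_P(n^{-1/2})$. The posterior therefore converges to $f_o$ at the rate $n^{-s/(2s+d)}$, with no logarithmic factor.
2. Suppose that the errors have mean zero and bounded variances, with any dependence for which $\operatorname{Var}\bar\xi\to0$. Then the posterior concentrates within $M_n\{n^{-s/(2s+d)}+(\operatorname{Var}\bar\xi)^{1/2}\}$ of $f_o$, for any $M_n\to\infty$. This has the form of the minimax rate in Yang (2001).
3. For noiseless data the rate is $n^{-s/d}$, which is faster than $n^{-1/2}$ when $s>d/2$.
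4. For i.i.d. $N(0,\sigma_o^2)$ errors with $0\le\sigma_o\le1$, the rate $\varepsilon_n(\sigma_o)$ is minimax. DeVore et al. (2025) give the lower bound for fixed designs. For a random design, apply Assouad's lemma to bumps of height proportional to $k_*^{-s}$ on $k_*^d$ cubes, with $k_*$ as in Section 4.2. Either changing the sign of a bump costs a bounded Kullback–Leibler divergence, or its cube is empty with probability bounded away from zero.
5. Errors whose law varies with $X_i$ are not covered.

## 3. Convergence in the sup norm.

3.1. *Theorem.* In this section a prior is any probability measure on pairs $(f,\sigma)$, with $f$ bounded and $\sigma>0$, for which sup norm balls and the map $(f,x)\mapsto f(x)$ are measurable. It may depend on $n$ and on the function class, and it may fix $\sigma$. If $V_n=\infty$, we set the posterior probabilities equal to zero.

Fix $s>0$, $H>0$ and $2\le q<2+d/s$, and let
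$$\rho_n=n^{-(1-1/q)s/(s+d)}.$$
The upper bound on $q$ is exactly the condition for $\rho_n$ to be slower, by a power of $n$, than the usual rate $(\log n/n)^{s/(2s+d)}$ of Stone (1982).

ASSUMPTION 4. *The $X_i$ are uniform on $\Omega$, and $\sum_i\xi_i^2\le n$.*

THEOREM 2. *There exist constants $c,K>0$, a sequence $\delta_n\to0$, finite sets $\mathcal G_n\subset\mathcal H^s(H)$ and priors $\tilde\pi_n$, all determined by $(s,H,q,d)$, such that the following statements hold under Assumption 4.*

(i) *If $\max_i\xi_i\ge n^{1/q}$, then every prior $\tilde\pi$ satisfies*
$$\frac1{|\mathcal G_n|}\sum_{f_o\in\mathcal G_n}E_{f_o}\tilde\pi\big(\|f-f_o\|_\infty\le c\rho_n\mid Z\big)\le\frac12+\delta_n .$$

(ii) *If $\max_i|\xi_i|\le n^{1/q}$ and $|\bar\xi|\le\rho_n$, then for every $f_o\in\mathcal H^s(H)$,*
$$E_{f_o}\tilde\pi_n\big(\|f-f_o\|_\infty>K\rho_n\mid Z\big)\le\delta_n .$$

Theorem 2 is proved in Section 4.3.

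Note:

1. By a change of sign, (i) holds with $-\mathcal G_n$ when $\min_i\xi_i\le-n^{1/q}$.
2. Taking $q=2$ shows that, over all errors with $\sum_i\xi_i^2\le n$ and $|\bar\xi|\le n^{-1/2}$, the best rate is $n^{-s/(2s+2d)}$.
3. The priors in (ii) depend on $n$, $s$, $H$ and $q$. They show that (i) is sharp, and no adaptation is claimed for them.

3.2. *An example.* The loss in Theorem 2 also occurs for a fixed error law.

LEMMA 2. *Let the design be uniform. Let the errors be i.i.d. and independent of the design, with mean zero and variance less than one. Suppose that $\liminf_{x\to\infty}x^{q_0}P(\xi_1>x)>0$, where $2<q_0<q<2+d/s$. Then for every sequence of priors $\tilde\pi_n$,*
$$\limsup_{n\to\infty}\ \inf_{f_o\in\mathcal H^s(H)}E_{f_o}\tilde\pi_n\big(\|f-f_o\|_\infty\le c\rho_n\mid Z\big)\le\frac12 .$$

Lemma 2 is proved in Section 4.4. It applies, for instance, to scaled Student errors with between $2$ and $2+d/s$ degrees of freedom, for which Lemma 1 gives the usual $L_2$ rate. Chen and Christensen (2015) showed that $2+d/s$ moments suffice for spline least squares to attain the usual sup norm rate. By Lemma 2, no choice of prior lowers this threshold for the normal likelihood.

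## 4. Proofs.

We will use the following standard estimates.

FACT 1. *Let $Q$ be a cube with side $w$.*

(a) *A function $f\in W^r_\infty(Q)$ differs on $Q$ from a polynomial of total degree less than $r$ by at most $e^dw^r\max_{|\beta|=r}\|D^\beta f\|_{L_\infty(Q)}$.*

(b) *There are constants $1\le B_1\le B_2\le\cdots$, depending only on $d$, such that for every $\beta$ and every polynomial $p$ of degree at most $r$ in each variable,*
$$w^{|\beta|}\sup_Q|D^\beta p|\le B_r\Big(w^{-d}\int_Qp^2\Big)^{1/2}.$$
*For $\beta=0$, the constant can be taken to be $(r+1)^d$.*

Part (a) is Taylor's theorem, together with $d^r/r!\le e^d$. Part (b) follows from scaling and the equivalence of norms, and its last sentence follows from the Legendre expansion.

Let $\mathcal V_{k,r}$ be the space of functions that are polynomials of degree at most $r$ in each variable on each of the $k^d$ grid cubes of side $1/k$. Thus $S_{k,r}\subset\mathcal V_{k,r}$.

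4.1. *Proof of Theorem 1.* As in Huang (2004), we bound $U_n$ by maximizing the likelihood within each model, and we bound $V_n$ by using one good model. Two lemmas take the place of the exponential inequality used there.

Replacing $f_o$ by $f_o+\bar\xi$ and $\xi_i$ by $\xi_i-\bar\xi$, we may assume that $\bar\xi=0$. We may also assume that $n$ exceeds a constant depending on $(d,b)$, by taking $\delta_n=1$ otherwise. The factor $\alpha$ cancels in (1) and is omitted. Below, $c_r$ depends only on $(r,d,b)$ and $C$ depends only on $(r_*,d,b)$. Both may change from line to line. Put
$$M_{k,r}=(r+1)^{2d}k^d,\qquad \Lambda_{k,r}=M_{k,r}+\log n .$$

LEMMA 3. *Suppose that Assumption 1 holds and $\bar\xi=0$. With probability at least $1-\sum_{k,r}3/\Lambda_{k,r}$,*
$$\langle\xi,f-f_o\rangle_n^2\le\frac{3b^2\Lambda_{k,r}}{n}\,v^2\|f-f_o\|_2^2$$
*for all $k\in\{1,2,4,\ldots\}$, all $r\ge1$ and all $f\in\mathcal V_{k,r}$.*

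PROOF. We may assume that $v>0$. Fix $k$ and $r$, and drop these subscripts. Let $1,\phi_1,\phi_2,\ldots$ be an orthonormal basis of $\mathcal V$ in $L_2(\mu)$, and let $G(x,y)=\sum_l\phi_l(x)\phi_l(y)$. By Fact 1(b) and Assumption 1, $G(x,x)\le bM$. Also, $EG(X_1,X_2)^2\le\dim\mathcal V\le M$. Write
$$W=\sum_l\Big(\sum_i\xi_i\phi_l(X_i)\Big)^2=\sum_i\xi_i^2G(X_i,X_i)+\sum_{i\ne i'}\xi_i\xi_{i'}G(X_i,X_{i'}).$$
The first sum on the right is at most $bMnv^2$. Since each $\phi_l$ has mean zero, the second sum has mean zero, and terms belonging to different unordered pairs are uncorrelated. Its variance is therefore at most $2n^2v^4M$. By Chebyshev's inequality, $W\le(b+1)nv^2\Lambda$ with probability at least $1-2/\Lambda$.

Let $u$ be $f_o$ minus its $L_2(\mu)$ projection on $\mathcal V$. Then $u$ has mean zero, so with probability at least $1-1/\Lambda$,
$$\Big(\sum_i\xi_iu(X_i)\Big)^2\le nv^2\Lambda\|u\|_{L_2(\mu)}^2 .$$
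For $f\in\mathcal V$ we have an orthogonal decomposition $f-f_o=\theta_0+\sum_l\theta_l\phi_l-u$. Since $\sum_i\xi_i=0$, the Cauchy–Schwarz inequality gives, on both events,
$$n^2\langle\xi,f-f_o\rangle_n^2\le(b+2)nv^2\Lambda\|f-f_o\|_{L_2(\mu)}^2\le3b^2nv^2\Lambda\|f-f_o\|_2^2 .$$
A union bound over $(k,r)$ completes the proof. □

Because $\sum_{k,r}1/M_{k,r}<\infty$ for dyadic $k$, the exceptional probability in Lemma 3 tends to zero by dominated convergence.

LEMMA 4. *Suppose that Assumption 1 holds. With probability at least $1-c/n$, where $c$ depends only on $(d,b)$,*
$$\|f_1-f_2\|_2\le\sqrt{8b}\,\|f_1-f_2\|_n+\sum_{i=1}^2c_{r_i}|f_i|_{r_i}\,n^{-r_i/d}$$
*for all $r_1,r_2\ge1$, all $f_1\in W_\infty^{r_1}$ and all $f_2\in W_\infty^{r_2}$.*

The proof is given in Section 4.1.1. The leading constant does not involve the orders, and each remainder involves only the order of its own function. This is what allows the prior to contain splines of unbounded degree.

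From now on we work on the event where the conclusions of Lemmas 3 and 4 hold.

*An upper bound for $U_n$.* Let $j=(k,r,L)$, $f\in\mathcal F_j$ and $\sigma\ge\tau_j$, and suppose that $t=\|f-f_o\|_2>K\varepsilon$. Put
$$m=k^d,\qquad z=Ln^{-r/d},\qquad\kappa=\frac1{96b},\qquad\gamma_{k,r}=\frac{288b^3\Lambda_{k,r}}n .$$
The factor $3b^2\Lambda_{k,r}/n$ in Lemma 3 equals $\kappa\gamma_{k,r}$.

Since $m_*\le n$, we have $L_*n^{-r_*/d}\le\tau_{j_*}\le\varepsilon$. Lemma 4, applied to $f$ and $f_*$, gives
$$t\le\sqrt{8b}\,\|f-f_o\|_n+c_rz+C\varepsilon .$$
Square this inequality and take $K^2\ge12C^2$. Then
$$\|f-f_o\|_n^2\ge3\kappa t^2-c_rz^2. \tag{3}$$

We claim that
$$R(f)+c_rz^2\ge e^{-4\gamma_{k,r}}(v^2+2\kappa t^2). \tag{4}$$
To prove it, recall that
$$R(f)=v^2-2\langle\xi,f-f_o\rangle_n+\|f-f_o\|_n^2. \tag{5}$$
If $\gamma_{k,r}\le1/4$, Lemma 3 bounds the middle term in absolute value by $\gamma_{k,r}v^2+\kappa t^2$. Then (4) follows from (3) and from $1-\gamma\ge e^{-4\gamma}$ on $[0,1/4]$.

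Suppose instead that $\gamma_{k,r}>1/4$. We take $n$ so large that $\gamma_{1,1}\le1/8$. Then, for any $k''$, the inequality $\gamma_{k'',r}>1/4$ implies that $n\le c_r(k'')^d$. We will find $f'$, in a space $\mathcal V_{k',r'}$ with $\gamma_{k',r'}\le1/4$, such that
$$\zeta=\|f-f'\|_\infty\le c_rz .$$

- If $\gamma_{1,r}\le1/4$, let $k'$ be the largest power of two with $\gamma_{k',r}\le1/4$. Then $n\le c_r(2k')^d$, and Fact 1(a) gives $f'\in\mathcal V_{k',r}$ with $\zeta\le e^dL(k')^{-r}\le c_rz$.
- If $\gamma_{1,r}>1/4$, then $n\le c_r$. Take $f'=0\in\mathcal V_{1,1}$, for which $\zeta\le L=zn^{r/d}\le c_rz$.

Lemma 3 for $f'$ and the Cauchy–Schwarz inequality for $f-f'$ now give
$$2|\langle\xi,f-f_o\rangle_n|\le v\sqrt\kappa\,(t+\zeta)+2v\zeta\le\frac{v^2}2+\kappa t^2+9\zeta^2 .$$
Since $1/2\ge e^{-4\gamma_{k,r}}$ in this case, (4) again follows from (3) and (5).

Next we use the constraint on $\sigma$. With $x=m/n$, it gives
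$$z^2=\tau_j^2x^{2r/d}\le\sigma^2x^{2r/d}.$$
Let $\theta=\min(1,x^{-2r/d})$. Since $r\ge d$, we have $\theta x^{2r/d}\le x$. Since $\log x\le x$, we also have $\theta^{-n/2}\le e^{rm/d}$. Let $F$ denote the right-hand side of (4). As $R(f)\ge0$,
$$R(f)\ge\theta R(f)\ge\theta F-c_r\sigma^2x .$$
For $y>0$, the maximum over $\sigma$ of $\sigma^{-n}\exp(-ny/(2\sigma^2))$ is $(ey)^{-n/2}$. Hence
$$\ell(f,\sigma)\le e^{c_rm/2}(e\theta F)^{-n/2}\le e^{c_r^\circ m}\,n^{576b^3}\big[e(v^2+2\kappa K^2\varepsilon^2)\big]^{-n/2},$$
where $c_r^\circ\ge0$ depends only on $(r,d,b)$.

We now define $D_r=c_r^\circ+r^2$. Since $\sum_jL^{-2}\exp(-r^2k^d)\le2$, summing over the models gives
$$U_n\le2n^{576b^3}\big[e(v^2+2\kappa K^2\varepsilon^2)\big]^{-n/2}. \tag{6}$$

*A lower bound for $V_n$.* We use the following result of Kolmogorov and Tikhomirov (1961).

FACT 2. *For $0<\delta\le1$, the set $\{f:|f|_r\le1\}$ can be covered by at most $\exp(c_r\delta^{-d/r})$ sup norm balls of radius $\delta$.*

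Applying Fact 2 with $\delta=k_*^{-r_*}$, we obtain a closed set $\mathcal A\subset\mathcal F_{j_*}$ of sup norm diameter at most $2\tau_{j_*}$ with $\pi_{j_*}(\mathcal A)\ge e^{-Cm_*}$. Fix $g\in\mathcal A$ and put
$$\mathcal A_*=f_*+\tfrac14(\mathcal A-g).$$
Because $|f_*|_{r_*}\le L_*/2$, this set lies in $\mathcal F_{j_*}$. The dimension of $S_{k_*,r_*}$ is $(k_*+r_*)^d\le Cm_*$, so $\pi_{j_*}(\mathcal A_*)\ge e^{-Cm_*}$.

Every $f\in\mathcal A_*$ satisfies $\|f-f_o\|_\infty\le2\varepsilon$. By Lemma 3 and Assumptions 2 and 3, it also satisfies
$$|\langle\xi,f-f_o\rangle_n|\le Cv\varepsilon\sqrt{m_*/n}\le C\varepsilon^2 .$$
Thus (5) gives $R(f)\le\sigma_*^2$, where $\sigma_*^2=v^2+C_1\varepsilon^2$ and $C_1\ge1$ depends only on $(r_*,d,b)$.

For $f\in\mathcal A_*$ and $\sigma_*\le\sigma\le(1+1/n)\sigma_*$, we have $\ell(f,\sigma)\ge e^{-1}(e\sigma_*^2)^{-n/2}$. Since $\sigma_*\ge\tau_{j_*}$, this range of $\sigma$ has probability $\tau_{j_*}/((n+1)\sigma_*)$ under $\tilde\pi_{j_*}$. Assumptions 2 and 3 imply that
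$$\tau_{j_*}\ge n^{-r_*/d},\qquad L_*\le n^{r_*/d},\qquad\sigma_*\le C\sqrt n .$$
Using $\log n\le m_*$ to absorb the powers of $n$, we obtain
$$V_n\ge e^{-Cm_*}\big[e(v^2+C_1\varepsilon^2)\big]^{-n/2}. \tag{7}$$

*The ratio.* Take $K$ so large that $2\kappa K^2\ge C_1(1+T)$, where $T>0$ is to be chosen. Let $y=C_1\varepsilon^2/(v^2+C_1\varepsilon^2)$. Then $m_*/(2n)\le y\le1$, and so
$$\frac{v^2+2\kappa K^2\varepsilon^2}{v^2+C_1\varepsilon^2}\ge1+Ty\ge(1+T)^{y}\ge(1+T)^{m_*/(2n)} .$$
By (6) and (7),
$$\frac{U_n}{V_n}\le e^{Cm_*}(1+T)^{-m_*/4}.$$
This is at most $e^{-m_*}$ for a value of $T$ depending only on $(r_*,d,b)$, which proves Theorem 1.

4.1.1. *A sampling inequality.* Here we prove Lemma 4. The largest gap in the design would cost a logarithmic factor, so we measure the design by moments of its local spacing. That idea is taken from Krieg and Sonnleitner (2020), who use it for a single order of smoothness.

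*The partition.* Call a dyadic cube $I$ *full* if it contains at least $n|I|/(2b)$ design points, where $|I|$ is its volume. Start from $\Omega$, which is full, and split a cube whenever all of its $2^d$ children are full. Each child of a split cube has fewer design points than its parent, so the process stops. The result is a finite partition $\mathcal P$ into full cubes. Let $h(x)$ be the side of the cube of $\mathcal P$ containing $x$.

Let $N_l$ be the number of dyadic cubes of side $2^{-l}$ that are not full, and let $\lambda_l=n2^{-ld}$. By Chernoff's inequality,
$$EN_l\le2^{ld}e^{-\lambda_l/(8b)} .$$
Given the count in one cube, the count in a disjoint cube is binomial, with a number of trials that decreases in the first count. The events that two disjoint cubes are not full are therefore negatively correlated, and $\operatorname{Var}N_l\le EN_l$. Chebyshev's inequality gives
$$P\big(2^{-ld}N_l>2e^{-\lambda_l/(32b)}\big)\le n^{-1}\lambda_le^{-\lambda_l/(16b)} .$$
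The $\lambda_l$ form a geometric sequence, so these probabilities sum to at most $c/n$.

Suppose that none of these events occurs. A cube of $\mathcal P$ with side $2^{1-l}$ has a child that is not full. Hence the set where $nh^d=2^d\lambda_l$ has volume at most $2^{d+1}e^{-\lambda_l/(32b)}$. Sum over the levels with $\lambda_l\ge1$, and use $nh^d\le2^d$ elsewhere. This gives
$$\|h^r\|_2\le c_rn^{-r/d}\qquad\text{for all }r\ge1. \tag{8}$$
The rest of the proof is deterministic.

For a bounded function $g$, let $\omega(g)$ be the function equal to $\sup_Ig-\inf_Ig$ on each $I\in\mathcal P$. On $I$ we have $|g|\le\min_{X_i\in I}|g(X_i)|+\omega(g)$. Since every such $I$ is full,
$$\|g\|_2\le\sqrt{2b}\,\|g\|_n+\|\omega(g)\|_2. \tag{9}$$

*Coarser partitions.* Choose integers $0=\nu_0<\nu_1<\cdots$, depending only on $d$, with $2^{\nu_r-\nu_{r-1}}\ge4dB_r$.

If $2^{\nu_r}\max h\le1$, let $\mathcal Q_r$ consist of the maximal cubes among the $\nu_r$th dyadic ancestors of the cubes of $\mathcal P$. In this case let $P_r$ be the orthogonal projection in $L_2(\Omega)$ on the functions that are polynomials of degree at most $r$ in each variable on each cube of $\mathcal Q_r$. If $2^{\nu_r}\max h>1$, put $\mathcal Q_r=\{\Omega\}$ and $P_r=0$.

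The partitions $\mathcal Q_r$ become coarser as $r$ increases. Let $h_r$ be the side function of $\mathcal Q_r$. We have
$$\|h_r^r\|_2^2\le2^{\nu_r(2r+d)}\|h^r\|_2^2, \tag{10}$$
$$\|\omega(P_rg)\|_2\le\tfrac14\|g\|_2, \tag{11}$$
$$|f-P_rf|\le(1+B_r)e^d|f|_r\,h_r^r. \tag{12}$$

When $P_r=0$, inequalities (11) and (12) are immediate, and (10) follows from $\|h^r\|_2^2\ge(\max h)^{2r+d}$.

When $P_r\ne0$, inequality (10) holds because distinct cubes of $\mathcal Q_r$ are $\nu_r$th ancestors of distinct cubes of $\mathcal P$. For (11), note that $h\le2^{-\nu_r}h_r$. By Fact 1(b), on each $Q\in\mathcal Q_r$ the function $\omega(P_rg)$ is at most $dB_r2^{-\nu_r}\le1/4$ times the root mean square of $g$ over $Q$. Finally, Fact 1(b) shows that $P_r$ has norm at most $B_r$ for the sup norm on each $Q$. Together with Fact 1(a), this gives (12).

*Two orders.* Assume that $r_1\le r_2$, and write $g=f_1-f_2$, $P=P_{r_1}$ and $P'=P_{r_2}$. Then
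$$g=P'g+P(1-P')g+g_0,$$
where
$$g_0=(1-P)f_1-(1-P)P'f_1-(1-P)(1-P')f_2. \tag{13}$$
By (11),
$$\|\omega(g)\|_2\le\tfrac12\|g\|_2+\|\omega(g_0)\|_2. \tag{14}$$

The first term in (13) is bounded by (12). Since $h_{r_2}$ is constant on the cubes of $\mathcal Q_{r_1}$, the third term is at most $(1+B_{r_2})^2e^d|f_2|_{r_2}h_{r_2}^{r_2}$ in absolute value.

The second term vanishes if $r_1=r_2$ or $P'=0$. In the remaining case, let $Q\in\mathcal Q_{r_1}$ lie in $Q'\in\mathcal Q_{r_2}$, and denote their sides by $w$ and $w'$. By construction,
$$w/w'\le2^{\nu_{r_1}-\nu_{r_2}}\le1/B_{r_2}.$$
Let $p$ be the polynomial given by Fact 1(a) for $f_1$ on $Q'$. On $Q'$ we have $P'f_1=p+P'(f_1-p)$. By Fact 1(b), the derivatives of order $r_1+1$ of this polynomial are bounded by $B_{r_2}e^d|f_1|_{r_1}/w'$. By Fact 1(a), it differs on $Q$ from a polynomial of total degree at most $r_1$ by at most
$$e^{2d}B_{r_2}|f_1|_{r_1}\frac{w^{r_1+1}}{w'}\le e^{2d}|f_1|_{r_1}w^{r_1}.$$
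The second term in (13) is therefore at most $(1+B_{r_1})e^{2d}|f_1|_{r_1}h_{r_1}^{r_1}$ in absolute value. This bound does not involve $r_2$.

All three bounds are constant on the cubes of $\mathcal P$, so
$$\omega(g_0)\le\sum_{i=1}^2c_{r_i}|f_i|_{r_i}h_{r_i}^{r_i}.$$
Combining this with (8), (9), (10) and (14) proves Lemma 4. □

4.2. *Proof of Lemma 1.* We check Assumptions 2 and 3. In this subsection, constants depend only on $(s,H,d)$. We use the standard approximation bound for tensor product splines; see Chapter 12 of Schumaker (1981).

FACT 3. *If $r>s$ and $g\in\mathcal H^s(2H)$, then for every $k$ there exists $g_k\in S_{k,r}$ with $\|g-g_k\|_\infty\le Ck^{-s}$, where $C$ depends only on $(r,s,H,d)$.*

Take $r=r_*=\lfloor s\rfloor+d$ and $g=f_o+\bar\xi$. Let $k_*$ be the largest power of two not exceeding
$$\min\big(n^{1/d},\ (n/v^2)^{1/(2s+d)}\big).$$
Then $m_*\le n$, $v\sqrt{m_*/n}\le k_*^{-s}$ and $k_*^{-s}\le2^s\varepsilon_n(v)$.

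The spline $g_{2k}-g_k$ belongs to $S_{2k,r}$ and has sup norm at most $Ck^{-s}$. By Fact 1(b), $|g_{2k}-g_k|_r\le Ck^{r-s}$, and similarly $|g_1|_r\le C$. Since $r>s$, summing over dyadic $k$ gives $|g_{k_*}|_r\le Ck_*^{r-s}$.

Take $f_*=g_{k_*}$ and $L_*=\lceil2Ck_*^{r-s}\rceil$. Then $\tau_{j_*}$ is at most a constant times $k_*^{-s}$, so Assumption 2 holds with $\varepsilon$ equal to a constant times $k_*^{-s}$.

Since $v\le n^a$ with $a<1/2$, we have $k_*\ge n^{c}/2$ for some $c>0$ depending only on $(a,s,d)$. Hence Assumption 3 holds for large $n$, uniformly in $f_o$ and $\xi$. By Theorem 1, the expectation in Lemma 1 is then at most $\delta_n+1/n$.

4.3. *Proof of Theorem 2.* It suffices to consider large $n$. Put
$$A=n^{1/q},\qquad k=\big\lceil(n/A)^{1/(s+d)}\big\rceil,\qquad m=k^d .$$
Both $k^{-s}$ and $mA/n$ are of the order $\rho_n$, and both $m$ and $n/m$ grow like positive powers of $n$. Moreover,
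$$\frac{nk^{-s}}m\le A,\qquad\frac{A^2m}n\ge n^\eta,\qquad\text{where }\eta=\frac{(2s+d)/q-s}{s+d}>0. \tag{15}$$
A *cell* is one of the $m$ grid cubes of side $1/k$. All estimates below are uniform in $\xi$.

*Part* (i). We construct two samples, each of which fits the regression function of the other better than the other does.

Fix a smooth function $\psi_0:R^d\to[0,1]$ that equals one on $[0,1]^d$ and vanishes outside $[-1,2]^d$. For a cell $I$ with lower corner $x_I$, let
$$\psi_I(x)=a\,\psi_0(k(x-x_I)),\qquad a=c_1k^{-s}.$$
Choose $0<c_1\le3^{-d-3}$ so small that every $\psi_I$ belongs to $\mathcal H^s(H)$. Let $\mathcal G_n$ consist of these $m$ functions, and put
$$\mathcal B_I=\{f:\|f-\psi_I\|_\infty\le a/4\}.$$
Note that $a/4\ge c\rho_n$ for some $c>0$.

We may assume that $\xi_1\ge A>4$. The set $\Gamma=\{i:|\xi_i|\le2\}$ has at least $3n/4$ elements. Let $\iota$ be uniform on $\Gamma$ and independent of the design. Let $I$ and $I'$ be the cells containing $X_\iota$ and $X_1$, and write $\psi=\psi_I$ and $\psi'=\psi_{I'}$. Let $\xi'$ be $\xi$ with coordinates $1$ and $\iota$ exchanged. Define two samples $Z$ and $Z'$ on the same design by
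$$Y_i=\psi(X_i)+\xi_i,\qquad Y_i'=\psi'(X_i)+\xi_i' .$$
Exchanging $X_1$ and $X_\iota$ preserves the joint law of the design and $\iota$. It turns $(Z,I)$ into $(Z',I')$, apart from the order of the observations, which does not affect the posterior. Therefore
$$E\tilde\pi(\mathcal B_I\mid Z)=E\tilde\pi(\mathcal B_{I'}\mid Z'). \tag{16}$$

Let $\mathcal E$ be the event that the following three statements hold:

1. The concentric triples of $I$ and $I'$ are disjoint and lie in $\Omega$.
2. The number $N$ of design points in these two triples is at most $3^{d+1}n/m$.
3. The sum $S=\sum_{i\ne1,\iota}\xi_i(\psi-\psi')(X_i)$ satisfies $|S|\le aA/8$.

The first statement holds with probability tending to one because $k\to\infty$. Condition on values of $(\iota,X_1,X_\iota)$ for which it holds. Then $N-2$ is binomial with mean $2\cdot3^d(n-2)/m$, which tends to infinity. The sum $S$ has mean zero, because $\int\psi=\int\psi'$. Its variance is at most $2\cdot3^da^2n/m$, which is $o(a^2A^2)$ by (15). Hence $P(\mathcal E)\to1$.

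On $\mathcal E$ we have $\psi(X_\iota)=\psi'(X_1)=a$ and $\psi(X_1)=\psi'(X_\iota)=0$. Since $\sum_i\xi_i^2=\sum_i(\xi_i')^2$, expanding the squares gives
$$\begin{aligned}\Delta(f)&=\sum_i(Y_i-f(X_i))^2-\sum_i(Y_i'-f(X_i))^2\\&=2(\xi_1-\xi_\iota)\big(f(X_\iota)-f(X_1)\big)+2S+\sum_i\big[(\psi-\psi')(\psi+\psi'-2f)\big](X_i).\end{aligned}$$
For $f\in\mathcal B_I\cup\mathcal B_{I'}$, the last sum is at most $3a^2N/2$ in absolute value. By (15) and the choice of $c_1$, this is at most $aA/4$. The first term is at least $(A-2)a$ on $\mathcal B_I$ and at most $-(A-2)a$ on $\mathcal B_{I'}$. Thus $\Delta>0$ on $\mathcal B_I$ and $\Delta<0$ on $\mathcal B_{I'}$.

Let $\ell$ and $\ell'$ be the likelihoods of $Z$ and $Z'$. For every $\sigma$, we have shown that $\ell\le\ell'$ on $\mathcal B_I$ and $\ell'\le\ell$ on $\mathcal B_{I'}$. Put
$$u=\int_{f\in\mathcal B_I}\ell\,d\tilde\pi,\qquad u'=\int_{f\in\mathcal B_{I'}}\ell'\,d\tilde\pi .$$
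The two balls are disjoint, so the denominator in (1) is at least $u+u'$ for each sample. Hence, on $\mathcal E$,
$$\tilde\pi(\mathcal B_I\mid Z)+\tilde\pi(\mathcal B_{I'}\mid Z')\le1 .$$
This is also true, trivially, if a denominator is infinite or $u+u'=0$. By (16),
$$E\tilde\pi(\mathcal B_I\mid Z)\le\tfrac12+\tfrac12P(\mathcal E^c). \tag{17}$$

It remains to make the location of the bump independent of the design. For a fixed cell $I_0$, let $N_0$ be the number of $i\in\Gamma$ with $X_i\in I_0$. The conditional probability that $I=I_0$, given the design, is $N_0/|\Gamma|$, and
$$E\Big|\frac{mN_0}{|\Gamma|}-1\Big|\le\sqrt{m/|\Gamma|}\to0 .$$
The quantity $\tilde\pi(\mathcal B_I\mid Z)$ is a function of $I$ and the design, with values in $[0,1]$. Its expectation therefore changes by at most $\sqrt{m/|\Gamma|}$ when $I$ is replaced by an independent uniform cell. Together with (17), this proves (i).

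*Part* (ii). Let $r=\lceil s\rceil$. Under $\tilde\pi_n$, let $\sigma=1$ and let $f$ be uniform on $\{f\in\mathcal V_{k,r}:\|f\|_\infty\le H+1\}$. We first study the posterior for Lebesgue measure on all of $\mathcal V_{k,r}$.

For each cell $I$, let $\phi_I$ be the vector of tensor Legendre polynomials on $I$, extended by zero and normalized so that $m\int\phi_I\phi_I^{T}$ is the identity matrix. Its entries are bounded by a constant. Put
$$G_I=\frac mn\sum_i\phi_I(X_i)\phi_I(X_i)^T .$$
Since $n/m$ grows like a power of $n$, Bernstein's inequality and a union bound show that, with probability tending to one, every $G_I$ has its eigenvalues in $[1/2,2]$. In particular, every cell then contains at most $2n/m$ design points.

By Taylor's theorem there is $f_*\in\mathcal V_{k,r}$ with $\|f_o-f_*\|_\infty\le Ck^{-s}$. Under the posterior, the coefficient vector of $f-f_*$ on $I$ is normal with covariance matrix $(m/n)G_I^{-1}$ and mean
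$$G_I^{-1}\,\frac mn\sum_i\phi_I(X_i)\big[(f_o-f_*)(X_i)+\xi_i\big]. \tag{18}$$
The contribution of $f_o-f_*$ to (18) is $O(k^{-s})$.

Each coordinate of $\sum_i\xi_i\phi_I(X_i)$ has expectation at most $n|\bar\xi|/m$ in absolute value and variance at most $n/m$. Its centered summands are bounded by $CA$, where we take $C\ge1$. By Bennett's inequality and (15), for $x\ge e$ it deviates from its expectation by more than $xCA$ with probability at most
$$2\Big(\frac{en}{xC^2A^2m}\Big)^x\le2n^{-\eta x}.$$
Take $x=\max(e,2/\eta)$ and sum over the $O(n)$ coordinates. With probability tending to one, all the means (18) are
$$O\big(k^{-s}+|\bar\xi|+mA/n\big)=O(\rho_n).$$

With posterior probability tending to one, all the coefficients are within $C\sqrt{m\log n/n}$ of their means. By (15), this is $o(mA/n)$. Since the basis functions are bounded and the cells are disjoint, the set $\{\|f-f_o\|_\infty\le K\rho_n\}$ has posterior probability tending to one for a suitable $K$.

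The posterior for $\tilde\pi_n$ is obtained by conditioning on $\{\|f\|_\infty\le H+1\}$. For large $n$ this event contains the set above, so conditioning can only increase its probability. This proves (ii).

4.4. *Proof of Lemma 2.* By the law of large numbers, $\sum_i\xi_i^2\le n$ with probability tending to one. For some $c'>0$ and all large $n$,
$$P\Big(\max_i\xi_i<n^{1/q}\Big)\le\exp\big(-c'n^{1-q_0/q}\big)\to0 .$$
The set $\mathcal G_n$ and the number $\delta_n$ in Theorem 2 do not depend on $\xi$. We may therefore apply Theorem 2(i) conditionally on the errors and integrate. The infimum over $\mathcal H^s(H)$ is at most the average over $\mathcal G_n$, which gives the result.
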